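# Entrywise Sensitivity of the Nearest Symmetric Diagonally Dominant Matrix

Claude

*Autonomous unpublished manuscript*

We determine how much an error in the entries of a matrix can be magnified by the Frobenius projection onto the cone of symmetric diagonally dominant matrices with non-negative diagonal. For $n\times n$ matrices the worst-case factor in the maximum norm is of order $n^{1/3}$, whereas it is at most 2 if symmetry is not imposed. More generally, we find the worst-case factor, up to absolute constants, for every entrywise $p$-norm and every bound on the number of non-zeros per row. We then construct matrices at which small independent random signs are also magnified by a factor of order $n^{1/3}$. Finally, we show that the effect of a perturbation beyond graph distance $r$ decays at least as fast as $\exp(-c\,r^{3/2}/\sqrt n)$, and that this rate is sharp up to constants.

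KEY WORDS diagonally dominant matrices; matrix nearness; entrywise perturbation bounds; Kuhn–Tucker conditions

## 1. Introduction

We ask how far an entry of the nearest symmetric diagonally dominant matrix can move when each entry of the data moves by at most $\delta$. Let $S$ be the space of real symmetric $n\times n$ matrices, $n\ge2$. Let $DD^+$ be the cone of matrices with $x_{ii}\ge\sum_{j\ne i}|x_{ij}|$ for all $i$, and let $SDD^+=S\cap DD^+$. We write $P(A)$ for the solution of

$$\min\{\|X-A\|_F^2 : X\in SDD^+\}\tag{1.1}$$

Since $P(A)$ depends only on the symmetric part of $A$, we take $A\in S$.

For $1\le p\le\infty$, let $|A|_p$ be the $p$-norm of the vector of all $n^2$ entries of $A$. The *graph of a pair* $A,B\in S$ has an edge $ij$, $i\neq j$, whenever $a_{ij}\ne0$ or $b_{ij}\neq0$. For an integer $1\le d\le n-1$ we wish to find

$$\Lambda_p(n,d)=\sup\frac{|P(B)-P(A)|_p}{|B-A|_p}\tag{1.2}$$

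where the supremum is over pairs $A\ne B$ whose graph has maximum degree at most $d$. The unrestricted constant is $\Lambda_p(n)=\Lambda_p(n,n-1)$.

Problem (1.1) was solved by Mendoza, Raydan and Tarazaga [9]. They gave an explicit row-by-row projection onto $DD^+$, alternated it with symmetrization by Dykstra's method, and stressed that sparsity is preserved. Further algorithms appear in [10,12], and Ke, Xue and Yang [5] apply the projection to noisy covariance matrices. For matrix nearness problems in general see Noferini and Poloni [11].

To our knowledge, (1.2) has not been studied. Convexity gives $\Lambda_2(n)=1$, and hence $\Lambda_\infty(n)\le n$. Each of the two projections alternated in [9] has constant at most 2 in every norm $|\cdot|_p$ (see Remark 1), so one might expect $\Lambda_\infty(n)$ to be bounded. We prove instead that

$$0.97\,n^{1/3}-3\le\Lambda_\infty(n)\le 6\,n^{1/3}+2\tag{1.3}$$

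To describe the general answer, let $p'$ be the exponent conjugate to $p$, and put

$$q=\max\{p,p'\},\qquad \theta=\Big|1-\frac2p\Big|,\qquad L=\log_2\Big(2+\frac n{d^{3/2}}\Big)$$

$$M=\min\{\,n^{1/3},\ d,\ \sqrt{dq},\ \sqrt{dL}\,\}\tag{1.4}$$

We show that $\Lambda_p(n,d)$ lies between two absolute multiples of $M^\theta$, for all $n$, $d$ and $p$.

The closest earlier work concerns electrical flows, because the linear pieces of $P$ resemble the current projections of a grounded resistor network. Norms of such projections were studied by Lawler and Narayanan [7], Kelner and Maymounkov [6], and Schild, Rao and Srivastava [14]. Florescu, Kyng, Probst Gutenberg and Sachdeva [4] obtained the bound $3\log(2m)/\Phi$, of optimal order, for graphs with $m$ edges and conductance $\Phi$. Our networks can have conductance of order $1/d$, so a bound of that type gives only $O(d\log n)$. From this literature we borrow the use of duality, interpolation and cuts along levels of the potential. Our test vectors are modelled on those of Boccardo and Gallouët [1] for elliptic equations with measure data.

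In Section 2 we use the Kuhn–Tucker conditions to reduce (1.2) to a linear problem. Section 3 contains the upper bounds, and Section 4 contains matching examples and the main theorem. In Section 5 we treat random perturbations and perturbations confined to some of the rows. Section 6 closes with some remarks on when the magnification can be avoided.

## 2. Linear pieces of the projection onto $SDD^+$

We begin with the optimality conditions, which are the symmetric counterpart of those in [9, Section 2]. We write $t_+=\max\{t,0\}$ and $\operatorname{sign}0=0$.

**Lemma 2.1.** *Let $A,X\in S$. Then $X=P(A)$ if and only if there is a vector $u\ge0$ such that*

$$x_{ii}=a_{ii}+2u_i,\qquad x_{ij}=\operatorname{sign}(a_{ij})\,(|a_{ij}|-u_i-u_j)_+\quad(j\ne i)\tag{2.1}$$

*and $x_{ii}\ge\sum_{j\ne i}|x_{ij}|$ for every $i$, with equality if $u_i>0$.*

*Proof*
The problem is convex and the identity matrix is strictly feasible, so the Kuhn–Tucker conditions are necessary and sufficient. With multipliers $4u_i$ the Lagrangian is

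$$\sum_i\big[(x_{ii}-a_{ii})^2-4u_ix_{ii}\big]+\sum_{i<j}\big[2(x_{ij}-a_{ij})^2+4(u_i+u_j)|x_{ij}|\big]$$

Its unique minimizer is (2.1). The remaining conditions are feasibility and complementarity. ■

We refer to the $u_i$ as the multipliers of $A$. A *pattern* is a triple $F=(T,E,\sigma)$, where $T\subseteq\{1,\dots,n\}$, $E$ is the edge set of a simple graph on $\{1,\dots,n\}$, and $\sigma_{ij}=\sigma_{ji}=\pm1$ for $ij\in E$. Sums over $E$ count each edge once.

Let $\mathcal V_F$ be the subspace of those $Y\in S$ whose off-diagonal entries vanish outside $E$ and which satisfy $y_{ii}=\sum_{j:\,ij\in E}\sigma_{ij}y_{ij}$ for $i\in T$. Let $J_F$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $\mathcal V_F$, and let $\|J_F\|_p$ be its operator norm for $|\cdot|_p$.

For $H\in S$, the matrix $Z=J_FH$ is given by

$$z_{ii}=h_{ii}+2v_i,\qquad z_{ij}=h_{ij}-\sigma_{ij}(v_i+v_j)\quad(ij\in E)\tag{2.2}$$

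with all other entries zero. Here $v$ vanishes outside $T$ and solves the positive definite system

$$2v_i+\sum_{j:\,ij\in E}(v_i+v_j)=\sum_{j:\,ij\in E}\sigma_{ij}h_{ij}-h_{ii}\qquad(i\in T)\tag{2.3}$$

Indeed, (2.3) says that $Z\in\mathcal V_F$, and for $Y\in\mathcal V_F$ we have $\langle Z-H,Y\rangle=2\sum_iv_i(y_{ii}-\sum_j\sigma_{ij}y_{ij})=0$.

**Lemma 2.2.** *$\Lambda_p(n,d)$ is the maximum of $\|J_F\|_p$ over the patterns whose graph has maximum degree at most $d$.*

*Proof*
Let $A,B$ be admissible in (1.2), and let $A_t=A+t(B-A)$. Apply Lemma 2.1 to $A_t$, and take $T=\{i:u_i>0\}$, $E=\{ij:x_{ij}\ne0\}$ and $\sigma_{ij}=\operatorname{sign}x_{ij}$. Then $P(A_t)=J_FA_t$, and $E$ lies in the graph of the pair.

Thus the continuous function $t\mapsto P(A_t)$ agrees at each point with one of finitely many affine functions. Two distinct affine functions meet at most once, so $P(A_t)$ is piecewise affine with slopes of the form $J_F(B-A)$. Integration over $[0,1]$ gives one inequality.

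Conversely, given $F$, let $u_i=1$ on $T$ and $u_i=0$ elsewhere. Define

$$a_{ij}=\sigma_{ij}(1+u_i+u_j)\quad(ij\in E),\qquad a_{ii}=\begin{cases}\deg(i)-2& i\in T\\ \deg(i)+1& i\notin T\end{cases}\tag{2.4}$$

with all other entries zero. By Lemma 2.1, $P(A)$ has entries $\sigma_{ij}$ on $E$, and its rows outside $T$ are strictly dominant. Let $H\in S$ be supported on $E$ and the diagonal. For small $\varepsilon>0$, Lemma 2.1 with the multipliers $u+\varepsilon v$ gives

$$P(A+\varepsilon H)=P(A)+\varepsilon J_FH\tag{2.5}$$

The norm of $J_F$ is attained at such an $H$. In fact, symmetrizing a matrix and deleting its off-diagonal entries outside $E$ neither changes its image under $J_F$ nor increases its norm. ■

Since $J_F$ is self-adjoint and $\|J_F\|_2\le1$, duality and the Riesz–Thorin theorem give

$$1\le\Lambda_p(n,d)=\Lambda_{p'}(n,d)\le\Lambda_1(n,d)^\theta\tag{2.6}$$

It is therefore enough to consider $p\le2$, in which case $q=p'$.

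**Remark 1**

- Symmetrization does not increase any of the norms $|\cdot|_p$.
- By [9, Theorem 2.1], a linear piece of the projection onto $DD^+$ acts on each row as zero, as the identity, or by deleting some coordinates and applying $I-ss^{\mathrm T}/(s^{\mathrm T}s)$ to the others, where $s$ is a vector of signs. These maps have $p$-norm at most 2. Hence, by the argument of Lemma 2.2, the projection onto $DD^+$ has constant at most 2 for every $p$.

## 3. Upper bounds

Fix a pattern of maximum degree at most $d$ and a matrix $H\in S$. Let $v$ solve (2.3), and put $g_{ij}=|v_i+v_j|$. By (2.2),

$$|J_FH|_p\le|H|_p+2\|v\|_p+\Big(2\sum_Eg_{ij}^p\Big)^{1/p}\tag{3.1}$$

If $w$ vanishes outside $T$, multiplying (2.3) by $w_i$ and adding gives

$$2\sum_iv_iw_i+\sum_E(v_i+v_j)(w_i+w_j)=\sum_E\sigma_{ij}h_{ij}(w_i+w_j)-\sum_ih_{ii}w_i\tag{3.2}$$

We number the indices so that $|v_1|\ge|v_2|\ge\dots\ge|v_n|$. In this section all sums involving $g_{ij}$ run over edges, written with $i<j$.

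**Lemma 3.1.** *If $|H|_1=1$, then*

$$\text{(a)}\ \ \|v\|_1\le\frac12,\qquad\text{(b)}\ \sum_{i\le k<j}g_{ij}\le1\ \text{ for every }k,\qquad\text{(c)}\ \sum_E i\,g_{ij}^2\le\frac12$$

*Proof*
The right side of (3.2) is at most $\|w\|_\infty$. Notice also that $(\alpha+\beta)(\psi(\alpha)+\psi(\beta))\ge0$ for every odd non-decreasing function $\psi$.

Take $w_i=\operatorname{sign}v_i$ for $i\le k$, and $w_i=0$ for $i>k$. An edge with $i\le k<j$ contributes $g_{ij}$ to the left side of (3.2), because $|v_i|\ge|v_j|$. All other terms are non-negative. This proves (b), and the choice $k=n$ proves (a).

Next let $w_i=\operatorname{sign}(v_i)\min\{|v_i|,|v_k|\}$. Again all terms on the left are non-negative, and $w_i=v_i$ for $i\ge k$. Hence

$$\sum_{k\le i<j}g_{ij}^2\le|v_k|$$

Adding over $k$ and using (a), we obtain (c). ■

The exponent $1/3$ comes from balancing (b) against (c). Inequality (b) controls the edges that join distant indices. The remaining edges are few, because the graph is simple, and (c) controls them.

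**Lemma 3.2.** $\ \Lambda_1(n,d)\le2+\min\{6n^{1/3},\ d,\ 11\sqrt{dL}\}$.

*Proof*
Let $|H|_1=1$ and $G=\sum_Eg_{ij}$. By (3.1) and (a), $|J_FH|_1\le2+2G$. The second bound follows from $G\le d\|v\|_1\le d/2$.

We claim that, for every integer $1\le K\le n$,

$$\sum_{i<j\le K}g_{ij}\le3K^{1/3}\tag{3.3}$$

Put $\eta=K^{1/6}$. Call an edge in this sum *long* if $\sqrt j-\sqrt i>\eta$, and *short* otherwise. By (b),

$$\sum_{i<j\le K}g_{ij}(\sqrt j-\sqrt i)=\sum_{k=1}^{K-1}(\sqrt{k+1}-\sqrt k)\sum_{i\le k<j\le K}g_{ij}\le\sqrt K$$

so the long edges contribute at most $\sqrt K/\eta=K^{1/3}$.

Each $i$ is the smaller end of at most $2\eta\sqrt i+\eta^2$ short edges. Since $1+\ln K\le2K^{1/3}$,

$$\sum_{\text{short}}\frac1i\le4\eta\sqrt K+\eta^2(1+\ln K)\le6K^{2/3}$$

By (c) and the Cauchy–Schwarz inequality, the short edges contribute at most $\sqrt3\,K^{1/3}$. This proves (3.3), and $K=n$ gives the first bound.

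Finally, take $K=\min\{n,\lceil d^{3/2}\rceil\}$, so that $K\le2d^{3/2}$ and $\ln(n/K)\le L$. The edges with $i\le K<j$ contribute at most 1 to $G$. Over the edges with $i>K$, the sum of $1/i$ is at most $d\ln(n/K)$, so by (c) they contribute at most $\sqrt{dL/2}$. Therefore

$$G\le3\cdot2^{1/3}\sqrt d+1+\sqrt{dL/2}\le5.5\sqrt{dL}$$

which gives the third bound. ■

For $1<p<\infty$ there is a further bound, which does not involve $n$.

**Lemma 3.3.** *If $1<p\le2$, then $\Lambda_p(n,d)\le5(dq)^{\theta/2}$.*

*Proof*
Let $|H|_p=1$ and $w_i=|v_i|^{p-1}\operatorname{sign}v_i$, so that $v_i=|w_i|^{q-2}w_i$. Put

$$N=\sum_i|v_i|^p=\sum_i|w_i|^q,\qquad D=\sum_E(v_i+v_j)(w_i+w_j)$$

The right side of (3.2) equals $\langle H,Y\rangle$, where $y_{ii}=-w_i$, $y_{ij}=y_{ji}=\sigma_{ij}(w_i+w_j)/2$ on $E$, and the other entries are zero. For $q\ge2$ we have the elementary inequality

$$(|\alpha|^{q-2}\alpha+|\beta|^{q-2}\beta)(\alpha+\beta)\ge2^{2-q}|\alpha+\beta|^q$$

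which gives $|Y|_q^q\le N+D/2$. By Hölder's inequality, (3.2) yields $2N+D\le(N+D/2)^{1/q}$, that is,

$$N+D/2\le2^{-p}\tag{3.4}$$

Let $\mu_{ij}=\max\{|v_i|,|v_j|\}$, and ignore the edges with $\mu_{ij}=0$. The derivative of $|t|^{p-1}\operatorname{sign}t$ is at least $(p-1)\mu^{p-2}$ for $0<|t|\le\mu$. Since $1/(p-1)\le q$, it follows that $\sum_Eg_{ij}^2\mu_{ij}^{p-2}\le qD$. We also have $\sum_E\mu_{ij}^p\le dN$. Hölder's inequality and (3.4) now give

$$2\sum_Eg_{ij}^p\le2(qD)^{p/2}(dN)^{1-p/2}\le q^{p/2}(2d)^{1-p/2}$$

Hence, by (3.1), $|J_FH|_p\le2+\sqrt q\,(2d)^{\theta/2}$. The result follows from $\sqrt q=q^{\theta/2}q^{1/q}$ and $q^{1/q}<3/2$. ■

## 4. Lower bounds

In both of our examples the indices are arranged in layers, and edges join consecutive layers only. The set $T$ contains every index, and $\sigma_{ij}=1$. Indices that are not needed are left isolated. The corresponding matrix $A$ is given by (2.4).

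### 4.1. *Path example*

**Lemma 4.1.** *Let $m\ge1$ be an integer with $2m^3\le n$, and define $\alpha>0$ by $\cosh\alpha=1+1/m^2$. Then*

$$\Lambda_\infty(n)\ge\sqrt{2m^2+1}\,\tanh(\alpha m)-1\ge\sqrt{3/2}\;m-1$$

*Proof*
Take $\ell=2m$ layers of $k=m^2$ indices, and join all pairs in consecutive layers. Let $h_{ij}=(-1)^t$ between layers $t$ and $t+1$, and let the other entries of $H$ be zero. For $0\le t\le\ell+1$ put

$$\varphi_t=\frac{\sinh\big(\alpha(m+\frac12-t)\big)}{2\sinh(\alpha/2)\cosh(\alpha m)}$$

Then

$$2\varphi_t+k(2\varphi_t-\varphi_{t-1}-\varphi_{t+1})=0\quad(1\le t\le\ell),\qquad\varphi_0-\varphi_1=\varphi_\ell-\varphi_{\ell+1}=1$$

These relations show that (2.3) is solved by $v_i=(-1)^t\varphi_t$ for $i$ in layer $t$. The diagonal entries of $J_FH$ in the first layer therefore have modulus

$$2\varphi_1=\coth(\alpha/2)\tanh(\alpha m)-1$$

and $\coth(\alpha/2)=\sqrt{2m^2+1}$. Finally, $\alpha m=2m\operatorname{arsinh}(1/(\sqrt2\,m))$ increases with $m$, so $\tanh(\alpha m)$ is at least its value $\sqrt3/2$ at $m=1$. ■

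For instance, let $m=2$, and let $O$ be the $4\times4$ matrix of ones. Then

$$A=\begin{pmatrix}2I&3O&0&0\\3O&6I&3O&0\\0&3O&6I&3O\\0&0&3O&2I\end{pmatrix},\qquad P(A)=\begin{pmatrix}4I&O&0&0\\O&8I&O&0\\0&O&8I&O\\0&0&O&4I\end{pmatrix}$$

Change the three superdiagonal blocks of $A$, and their transposes, by $-\varepsilon O$, $\varepsilon O$ and $-\varepsilon O$, with $\varepsilon$ small. The first diagonal block of the solution then changes by $-\frac{28}{17}\varepsilon I$.

### 4.2. *Tree example*

To cover all values of $d$ and $p$, we let the path branch at regular intervals.

**Lemma 4.2.** *Let $1\le p\le2$, let $s\ge1$ and $b\ge4$ be integers, and let $k=8s^2b$. If $3k\le d$ and $ks2^b\le n$, then*

$$\Lambda_p(n,d)\ge2^{-4-b/q}(sb)^\theta$$

*Proof*
Consider a rooted tree with levels $t=1,\dots,\ell$, where $\ell=sb$. A node at level $t<\ell$ has two children if $s$ divides $t$, and one child otherwise. Level $t$ then has $c_t=2^{\lfloor(t-1)/s\rfloor}$ nodes. Replace every node by $k$ indices, and every edge by a complete bipartite graph. This uses fewer than $ks2^b$ indices, each of degree at most $3k$.

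Let $\chi_t=1$ for $t\le s$ and $\chi_t=0$ for $t>s$. Take $H$ diagonal, with $h_{ii}=(-1)^{t+1}\chi_t$ at level $t$, so that $|H|_p^p=ks$. The solution of (2.3) is $v_i=(-1)^t\varphi_t$, where $\varphi$ solves the positive definite system

$$2c_t\varphi_t+f_t-f_{t-1}=\chi_t\qquad(1\le t\le\ell)\tag{4.1}$$

with $f_t=kc_{t+1}(\varphi_t-\varphi_{t+1})$ for $0<t<\ell$, and $f_0=f_\ell=0$.

Evaluating (4.1) at a maximum and at a minimum of $\varphi$, we obtain $0\le\varphi_t\le1/2$. Thus $f_t-f_{t-1}$ lies in $[0,1]$ for $t\le s$, and is non-positive for $t>s$. This observation and the sum of the equations (4.1) give

$$0\le f_t\le s,\qquad\varphi_1\ge\dots\ge\varphi_\ell\ge0,\qquad2\sum_tc_t\varphi_t=s\tag{4.2}$$

In particular,

$$\varphi_t\le\varphi_\ell+\frac sk\sum_{r>t}\frac1{c_r}\le\varphi_\ell+\frac{2s^2}{kc_t}$$

Now let $s\le t\le\ell/2$. The first $t$ levels contain at most half of the nodes, so $2\varphi_\ell\sum_{r\le t}c_r\le s/2$ by (4.2). Therefore

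$$f_t=s-2\sum_{r\le t}c_r\varphi_r\ge s-\frac s2-\frac{4s^2t}k\ge\frac s4$$

Since $b\ge4$, there are at least $\ell/4$ such values of $t$. Between levels $t$ and $t+1$, the matrix $J_FH$ has $2k^2c_{t+1}$ entries of modulus $f_t/(kc_{t+1})$. Using $c_{t+1}\le2^b$, we obtain

$$\frac{|J_FH|_p^p}{|H|_p^p}\ge\frac b2\Big(\frac s4\Big)^p(k2^b)^{1-p}=\frac12\,4^{-p}\,(8\cdot2^b)^{1-p}(sb)^{2-p}$$

The result follows on taking $p$th roots, because $1/p+3/q\le2$. ■

### 4.3. *Main theorem*

It remains to choose $s$ and $b$ and to collect the bounds.

**Theorem 4.1.** *Let $n\ge2$, $1\le d\le n-1$ and $1\le p\le\infty$. With $\theta=|1-2/p|$ and $M$ as in (1.4),*

$$2^{-12}M^\theta\le\Lambda_p(n,d)\le13\,M^\theta$$

*In particular, $\Lambda_p(n)$ is of order $n^{|1-2/p|/3}$, uniformly in $p$. Moreover,*

$$0.97\,n^{1/3}-3\le\Lambda_1(n)=\Lambda_\infty(n)\le6\,n^{1/3}+2$$

*Proof*
By (2.6) we may assume that $p\le2$. The upper bounds follow from (2.6) and Lemmas 3.2 and 3.3. The lower bound for $\Lambda_\infty(n)$ is Lemma 4.1 with $m=\lfloor(n/2)^{1/3}\rfloor$.

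If $M<128$, the general lower bound follows from $\Lambda_p(n,d)\ge1$. Otherwise put

$$x=\frac{M^2}{32d},\qquad b=\max\{4,\lfloor x\rfloor\},\qquad s=\Big\lfloor\frac M{32b}\Big\rfloor,\qquad k=8s^2b$$

By (1.4), $32x\le\min\{M,q,L\}$. Hence $b\le M/32$, so that $s\ge1$ and $sb\ge M/64$. We also have $b/q\le2$ and $b\ge4x/5$. The last inequality gives

$$3k\le\frac{24M^2}{1024\,b}=\frac{3dx}{4b}\le d$$

If $b=4$, then $ks2^b=512s^3\le M^3\le n$. If $b>4$, then $L\ge32b$, so $2^b\le2^L-2=n/d^{3/2}$. Since $ks\le k^{3/2}\le d^{3/2}$, we again have $ks2^b\le n$.

Lemma 4.2 therefore applies, and gives $\Lambda_p(n,d)\ge2^{-6}(M/64)^\theta\ge2^{-12}M^\theta$. ■

**Remark 2**

- The worst order is already reached with about $n^{2/3}$ non-zeros per row.
- In the maximum norm there are three regimes. The order is $d$ up to $d\approx\log n$, then $\sqrt{dL}$ up to $d\approx n^{2/3}$, and $n^{1/3}$ from there on.
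- If $d$ is given and $n$ is unrestricted, the order is $d^{|1/2-1/p|}$ for each fixed $1<p<\infty$. At $p=1$ and $p=\infty$ it is $d$ rather than $\sqrt d$.

## 5. Random and localized perturbations

### 5.1. *Random perturbations*

Let $W\in S$ have independent uniform signs $\pm1$ on and above the diagonal. For a fixed pattern, each entry of $J_FW$ is a linear combination of these signs whose squared coefficients add up to at most 2. By Hoeffding's inequality, $|J_FW|_\infty\le4\sqrt{\ln n}$ with probability at least $1-2/n^2$.

A linearized analysis would thus suggest that random errors are hardly magnified. However, the pattern can depend on the noise, and this is enough to produce the full factor $n^{1/3}$. For the Euclidean error of such projections under small noise, when the mean lies outside the constraint set, see Fang and Guntuboyina [3].

**Theorem 5.1.** *For every $n\ge8$ there is a matrix $A\in S$ such that, with probability at least $1-e^{-n/64}$,*

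$$|P(A+\delta W)-P(A)|_\infty\ge\Big(\frac{n^{1/3}}8-2\Big)\delta\qquad\text{for all }0<\delta\le n^{-1/3}$$

*Proof*
Let $\ell$ be the largest even integer with $\ell^3\le n$, and choose disjoint layers $I_1,\dots,I_\ell$ of $k=\ell^2$ indices. We call $I_t\times I_{t+1}$ the $t$th block. Define $X\in S$ to have entries 1 on the even blocks and their transposes, zero in the other off-diagonal positions, and $x_{ii}=\sum_{j\neq i}x_{ij}$.

Obtain $A$ from $X$ by subtracting 2 on the diagonal and adding 2 on all the blocks and their transposes. By Lemma 2.1, $P(A)=X$, with all multipliers equal to 1. The entries of the odd blocks lie exactly at the threshold in (2.1).

Put

$$Y_t=\sum_{i\in I_t}\Big|\sum_{j\in I_{t+1}}w_{ij}\Big|+\sum_{j\in I_{t+1}}\Big|\sum_{i\in I_t}w_{ij}\Big|,\qquad Y=\sum_{t=1}^{\ell-1}Y_t$$

Then $\mathbb EY\le2\ell k^{3/2}=2k^2$. The bounded differences inequality [8] states that a function of $N$ independent variables, each of which can change it by at most $c$, exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/(Nc^2))$. Here $N\le\ell k^2$ and $c=4$. Since $n\le8\ell^3$,

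$$\Pr(Y>3k^2)\le e^{-\ell^3/8}\le e^{-n/64}$$

Fix $W$ with $Y\le3k^2$, and fix $\delta$. Write $P(A+\delta W)=X+\delta Z$ and $R=|Z|_\infty$. As $\ell>n^{1/3}-2$, it suffices to prove that $R\ge\ell/8-1$.

Suppose that this fails. Then $\delta(R+2)<1$. Write the multipliers of $A+\delta W$ as $1+\delta v_i$. Since $z_{ii}=w_{ii}+2v_i$, we have $|v_i|\le(R+1)/2$, and so every multiplier exceeds $1/2$. By Lemma 2.1, the off-diagonal entries of $Z$ vanish outside the blocks and their transposes, and

$$z_{ij}=\begin{cases}w_{ij}-v_i-v_j&\text{on even blocks}\\(w_{ij}-v_i-v_j)_+&\text{on odd blocks}\end{cases}$$

Moreover, $X+\delta Z$ is non-negative and all its constraints hold with equality, so $z_{ii}=\sum_{j\ne i}z_{ij}$.

Let $Z_t$ and $W_t$ be the sums of the entries of $Z$ and $W$ over block $t$. Let $Z_0=0$ and $V_t=\sum_{i\in I_t}v_i$. Adding the row equations over $I_t$ gives $|Z_{t-1}+Z_t|\le kR$, and hence $|Z_t|\le\ell kR$. Also $|W_t|\le Y_t/2$. For even $t$ we obtain

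$$k(V_t+V_{t+1})=W_t-Z_t\le\tfrac12Y_t+\ell kR\tag{5.1}$$

For odd $t$ we have $2z_{ij}\ge(1+w_{ij})(w_{ij}-v_i-v_j)$. Adding over the block,

$$k(V_t+V_{t+1})\ge k^2+W_t-\sum w_{ij}(v_i+v_j)-2Z_t\ge k^2-\tfrac12(R+2)Y_t-2\ell kR\tag{5.2}$$

We now add the $\ell/2$ inequalities (5.2) and subtract the inequalities (5.1). The left sides telescope, and we obtain

$$k^2(R+1)\ge k(V_1+V_\ell)\ge\frac\ell2k^2-\frac{R+2}2Y-\frac32\ell^2kR\ge k^2\Big(\frac\ell2-3R-3\Big)$$

Hence $R\ge\ell/8-1$, which is a contradiction. ■

The exact ties in $A$ are not essential. Since $\Lambda_\infty(n)\le8n^{1/3}$, the same inequality holds, with 16 in place of 8, at every $A'\in S$ with $|A'-A|_\infty\le\delta/256$.

### 5.2. *Localized perturbations*

In the projection onto $DD^+$, a change in one row has no effect on the others. We now determine how far such a change can travel once symmetry is imposed.

Exponential decay with distance is known for inverses of sparse matrices (Demko, Moss and Smith [2]) and for optimization problems on graphs (Rebeschini and Tatikonda [13]; Shin, Anitescu and Zavala [15]). The rates there depend on conditioning. The system (2.3) can have condition number of order $n$, and then [2] guarantees decay only beyond distance about $\sqrt n$. The correct distance is $n^{1/3}$. Our proof is a discrete energy argument in the manner of Toupin [16].

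**Theorem 5.2.** *Let $A,B\in S$ and let $r\ge1$ be an integer. Let $\rho(i)$ be the distance, in the graph of the pair, from $i$ to the set of rows in which $A$ and $B$ differ. Let $Z^{(r)}$ be the principal submatrix of $Z=P(B)-P(A)$ on $\{i:\rho(i)>r\}$. Then*

$$\|Z^{(r)}\|_F\le\exp\Big(-\frac{r^{3/2}}{3\sqrt n}\Big)\|B-A\|_F$$

*Conversely, if $r\le n/3$, there are $A\ne B$ for which*

$$\|Z^{(r)}\|_F\ge\frac13\exp\Big(-\frac{11\,r^{3/2}}{\sqrt n}\Big)\|B-A\|_F$$

*Proof*
Let $X=P(A)$ and $X'=P(B)$ have multipliers $u$ and $u'$. Put $v=u'-u$ and $y_{ij}=|x'_{ij}|-|x_{ij}|$. If $\rho(i)\ge1$, then $A$ and $B$ have the same $i$th row, and (2.1) gives

$$z_{ii}=2v_i,\qquad|z_{ij}|=|y_{ij}|,\qquad y_{ij}(v_i+v_j)\le-y_{ij}^2\qquad(j\ne i)$$

For these $i$, feasibility and complementarity give

$$v_i\Big(2v_i-\sum_{j\ne i}y_{ij}\Big)\le0\tag{5.3}$$

Let $n_t$ be the number of indices with $\rho(i)=t$. Let $e_t$ be the squared Frobenius norm of the principal submatrix of $Z$ on $\{i:\rho(i)\ge t\}$. For $t\ge1$, add (5.3) over this set and apply the Cauchy–Schwarz inequality. We obtain

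$$\frac{e_t}2\le\sum_{\rho(i)=t,\ \rho(j)=t-1}v_iy_{ij}\le\Big(n_{t-1}\,\frac{e_t-e_{t+1}}4\cdot\frac{e_{t-1}-e_t}2\Big)^{1/2}$$

and therefore

$$e_{t+1}\le e_t\le\sqrt{n_{t-1}/8}\;(e_{t-1}-e_{t+1})$$

If $n_{t-1}=0$ for some $t\le r$, then $e_{r+1}=0$ and there is nothing to prove. Otherwise we use $\ln(1+\sqrt8\,x)\ge4x/3$ for $0\le x\le1$, which gives

$$e_te_{t+1}\le e_{t-1}e_t\exp\big(-\tfrac43n_{t-1}^{-1/2}\big)$$

By convexity, $\sum_{t=1}^rn_{t-1}^{-1/2}\ge r^{3/2}/\sqrt n$. Hence $e_{r+1}^2\le e_0^2\exp(-4r^{3/2}/(3\sqrt n))$. Since $e_{r+1}=\|Z^{(r)}\|_F^2$ and $e_0\le\|B-A\|_F^2$, the first assertion follows.

For the converse, take $\ell=3r$ layers of $k=\lfloor n/\ell\rfloor$ indices, and join all pairs in consecutive layers. Let $H$ be diagonal as in Lemma 4.2, with $s=r$. Let $A$ and $B=A+\varepsilon H$ be as in (2.4) and (2.5). Relations (4.1) and (4.2) hold with $c_t=1$, by the same proof, and so $2\varphi_1\ge1/3$.

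Define $\alpha>0$ by $\cosh\alpha=1+1/k$, and set $\varphi_{\ell+1}=\varphi_\ell$. By (4.1),

$$\varphi_{t-1}\le2\varphi_t\cosh\alpha-\varphi_{t+1}\qquad(2\le t\le\ell)$$

Backward induction gives $\varphi_{t-1}\le e^\alpha\varphi_t$, so $2\varphi_t\ge e^{-\alpha\ell}/3$ for every $t$. The $rk$ indices of the last $r$ layers have $\rho(i)>r$ and $|z_{ii}|=2\varepsilon\varphi_t$, while $\|B-A\|_F^2=\varepsilon^2rk$. Finally, $\alpha\le\sqrt{2/k}\le2\sqrt{\ell/n}$, so $\alpha\ell\le11r^{3/2}/\sqrt n$. ■

## 6. Concluding remarks

Imposing symmetry on the nearest diagonally dominant matrix couples its rows, and the scale of this coupling is $n^{1/3}$. In the worst case, entrywise errors are magnified by a factor of that order, and they are felt at a distance of that order.

A large magnification requires data that lie far from the cone compared with the size of the errors. Suppose that $|A-X^0|_\infty\le\tau$ for some $X^0\in SDD^+$. If some multiplier of $A$ satisfied $u_i>\tau$, then (2.1) would give $|x_{ij}|\le|x^0_{ij}|$ for $j\ne i$, and so

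$$a_{ii}+2u_i=\sum_{j\ne i}|x_{ij}|\le x^0_{ii}\le a_{ii}+\tau$$

which is impossible. Hence $|P(A)-A|_\infty\le2\tau$ and $|P(A)-X^0|_\infty\le3\tau$. Thus, if the true matrix is diagonally dominant, as in the model of [5], the projection at most triples the largest entrywise error. Theorem 5.1 shows what can happen when that assumption fails.

The magnification can also be avoided by giving up the Frobenius norm. Let $\tau(A)$ be the distance from $A$ to $SDD^+$ in the norm $|\cdot|_\infty$. Add $\tau(A)$ to the diagonal, and replace each off-diagonal modulus by $(|a_{ij}|-\tau(A))_+$. Comparison with a nearest matrix shows that the result lies in $SDD^+$. This map preserves sparsity, and it has Lipschitz constant at most 2 in the maximum norm because $\tau$ has constant 1.

The variant of [9, Section 5], in which each row must be dominant by a prescribed margin, is $A\mapsto P(A-\hat D)+\hat D$ for a fixed diagonal matrix $\hat D$. Theorems 4.1, 5.1 and 5.2 hold for it without change.

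We have not tried to optimize the constants in Theorem 4.1. In particular, we do not know whether $\Lambda_\infty(n)/n^{1/3}$ converges. By (1.3), its limit points lie between $0.97$ and $6$.
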